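# The Optimal Number of Policy Updates in Continuous-Time Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

How often must a continuous-time reinforcement learning (CTRL) agent update its policy? For drift and reward classes of eluder dimension $d$, the best known guarantee is $\tilde O(d)$ updates, and no lower bound was known. We determine the answer up to logarithmic factors. For Lipschitz dynamics with a fixed horizon and an at least inverse-polynomial noise level $\sigma\le1$,
$$\tilde\Theta\big(\min\{d^{1/3},\ \sigma^{-2}\}\big)$$
updates of a mixture policy are necessary and sufficient to learn from polynomially many measurements. The upper bound keeps the leading $\tilde O(d/\epsilon^2)$ measurement rate of fully adaptive learning. The lower bound holds at constant accuracy, even if the learner sees entire trajectories and exact drift values. Without noise, $\tilde\Omega(d)$ updates are necessary when $d$ is measured at any inverse-polynomial scale. An inverse-polynomial amount of noise therefore lowers the number of updates from $d$ to $d^{1/3}$.

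## 1 Introduction

In CTRL, an agent learns to control a stochastic differential equation by running policies and measuring the system. Running a policy that is already deployed is often cheap and can be done in parallel. A policy update is expensive, because data collection stops while the model is refitted and a new policy is deployed.

Zhao et al. (2025a) initiated the study of this cost under general function approximation. Their algorithm $\text{PURE}_{\text{LowSwitch}}$ reaches a suboptimality gap of $\tilde O(\sqrt{d/N})$ with $N$ measurements and $O(d\log N)$ updates, where $d$ is an eluder dimension. Their main experiments, however, use only three to six updates, and their theory gives no lower bound. This leaves a basic question:

> *How many policy updates does sample-efficient CTRL require?*

Discrete-time theory suggests that $d$ is the answer. A linear MDP with $H$ steps can be explored by $H$ mixture policies, and even a stationary one may need $\tilde\Omega(\min\{d,H\})$ of them (Huang et al., 2022). In continuous time $H$ is infinite. On the other hand, a diffusion moves only a little in a short time, and its noise blurs small modeling errors. So we also ask:

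> *Can these two properties reduce the number of updates without slowing learning?*

We answer both questions. Our contributions are as follows.

1. We propose *Windowed Iterated Design* (WIDE). With Lipschitz constant $L$ and horizon $T$, it makes $\tilde O((LT)^{2/3}d^{1/3})$ updates, plus a term that is only logarithmic in $d$. With a second choice of parameters it makes $\tilde O(1+T/\sigma^2)$ updates. In both cases the leading term of its suboptimality gap is $\tilde O(\sqrt{d/N})$ (Theorem 4.3).

2. We prove a matching lower bound of $\tilde\Omega(\min\{d^{1/3},\sigma^{-2}\})$ updates. It holds with isotropic noise, a known reward and $L=T=1$ (Theorem 5.1(a)).

3. We prove that $\tilde\Omega(d)$ updates are needed when the noise is below the scale at which $d$ is measured (Theorem 5.1(b)). Hence the bound of Zhao et al. (2025a) is optimal for deterministic systems, up to logarithmic factors.

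The table summarizes the results, with $d$ measured at a small inverse-polynomial scale.

| Noise level | Number of updates | Upper bound | Lower bound |
|---|---|---|---|
| $\sigma=0$ | $\tilde\Theta(d)$ | Zhao et al. (2025a) | Theorem 5.1(b), Remark 5.3 |
| $d^{-O(1)}\le\sigma\le d^{-1/6}$ | $\tilde\Theta(d^{1/3})$ | Theorem 4.3 | Theorem 5.1(a) |
| $d^{-1/6}\le\sigma\le1$ | $\tilde\Theta(\sigma^{-2})$ | Theorem 4.3 | Theorem 5.1(a) |

## 2 Related Works

**Continuous-Time Reinforcement Learning.** Treven et al. (2023) analyzed optimistic exploration of ODEs with calibrated models. Croissant et al. (2023) combined the eluder dimension with lazy updates in near-continuous time. The closest work is Zhao et al. (2025a), from which we take the measurement model and the least-squares confidence sets. Later work gives variance-dependent bounds (Zhao et al., 2025b), uses ellipticity for value function approximation (Mou, 2026), and runs fitted Q-iteration in doubling epochs from a supplied exploration policy (Blanchet et al., 2026). To our knowledge, no earlier CTRL algorithm explores a general class with $o(d)$ updates.

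**Reinforcement Learning with Limited Adaptivity.** The low-switching algorithms of Kong et al. (2021), Xiong et al. (2023) and Zhao et al. (2023) have switching bounds at least linear in the dimension. Huang et al. (2022) showed that mixture policies can avoid this dependence in linear MDPs by exploring one step at a time. Qiao and Wang (2023) and Zhang et al. (2025) sharpened that result. Johnson et al. (2024) proved an $\Omega(\log\log d)$ batch lower bound in a discounted linear setting.

**Techniques.** Several of our ingredients have precedents.

- Eluder-based experiment design appears in Pacchiano et al. (2024).
- Truncating a model to make it multiplicatively accurate appears in Qiao et al. (2022).
- The square-root amplification of design errors is familiar from misspecified linear models (Lattimore et al., 2020).
- Picard iteration on short time windows is used in parallel sampling (Anari et al., 2024).
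- Lemma C.2 is a version of the disagreement bound of Foster et al. (2021).
- Lower bounds that release one secret per round go back at least to Nemirovski (1994), who also found a cube root, in parallel convex optimization.

The new parts are the trade-off between advancing in time and consuming eluder dimension, and the construction showing that this trade-off is tight.

## 3 Preliminaries

**Controlled SDE.** Write $z=(t,x,u)\in\mathcal Z=[0,T]\times\mathbb R^{d_x}\times\mathcal U$. A policy $\pi\in\Pi$ and an initial distribution $q\in\mathcal Q$ generate
$$dx(t)=f^*(z(t))\,dt+g(z(t))\,dw(t),\qquad z(t)=\big(t,x(t),\pi(t,x(t))\big),\qquad x(0)\sim q .$$
The matrix-valued coefficient $g$ is known. The drift $f^*\in\mathcal F$ and the reward $b^*\in\mathcal R$ are unknown. Let $\mathbb E_f^{\pi,q}$ denote expectation when the drift is $f$, and set
$$R(\pi,q,f,b)=\mathbb E_f^{\pi,q}\int_0^Tb(z(t))\,dt .$$
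The suboptimality gap of $(\hat\pi,\hat q)$ is $\max_{\pi,q}R(\pi,q,f^*,b^*)-R(\hat\pi,\hat q,f^*,b^*)$. We assume that maxima are attained and that all functions are Borel.

**Measurement Model.** A *probe* is a triple $p=(\pi,q,t)$. Running it takes one rollout and returns
$$z=z(t),\qquad y=f^*(z)+\xi,\qquad r=b^*(z)+\xi'.$$
Given $z$ and the past, $\mathbb Ee^{\langle v,\xi\rangle}\le e^{G^2\|v\|^2/2}$ for all $v$, and likewise for $\xi'$, where $G\ge1$. This includes the Gaussian model of Zhao et al. (2025a).

**Policy Updates.** At a *policy update*, the learner commits to a possibly random list of probes, using the data collected so far. It runs the list in order and may abandon it at any moment to make the next update. Deploying a fixed mixture of probes is a special case, as is any low-switching rule with data-dependent switching times. The final output does not count as an update.

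*Remark 3.1.* Mixtures are needed to get below $d$ updates. Finding one rewarding action among $d$ already takes $\Omega(d)$ deterministic policies.

**Eluder Dimension.** Let $\mathcal G$ be a class of vector-valued functions on $\mathcal Z$. Points $z_1,\dots,z_k$ form a *$v$-eluder sequence* if each index $l$ has a witness $h_l\in\mathcal G-\mathcal G$ with
$$\|h_l(z_l)\|^2>v\qquad\text{and}\qquad\sum_{j<l}\|h_l(z_j)\|^2\le v .$$
The eluder dimension $\dim(\mathcal G,\alpha)$ is the greatest length of such a sequence over all $v\ge\alpha^2$ (Russo and Van Roy, 2013; Osband and Van Roy, 2014).

*Remark 3.2.* Zhao et al. (2025a) use a distributional variant that involves only the differences $f-f^*$. By Lemma C.1, it exceeds the dimension above by at most a logarithmic factor, and it can be smaller. Remark 5.4 shows that no sublinear update bound can hold in terms of that variant.

## 4 Provable CTRL with Few Policy Updates

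WIDE splits $[0,T]$ into $M$ windows $[t_i,t_{i+1})$, where $t_i=i\tau$ and $\tau=T/M$. It learns the windows in order. Let $\mathcal L(f)=\sum\|f(z)-y\|^2$ and $\mathcal L(b)=\sum(b(z)-r)^2$, summed over all data so far. After each batch of data, the confidence sets become
$$\hat{\mathcal F}\leftarrow\Big\{f\in\hat{\mathcal F}:\mathcal L(f)\le\min_{\mathcal F}\mathcal L+\beta\Big\},\qquad\hat{\mathcal R}\leftarrow\Big\{b\in\hat{\mathcal R}:\mathcal L(b)\le\min_{\mathcal R}\mathcal L+\beta\Big\}.\tag{1}$$
Write $\mathcal H=(\mathcal F-\mathcal F)\cup(\mathcal R-\mathcal R)$. Define $\hat{\mathcal H}$ in the same way from the current confidence sets.

When WIDE finishes a window, it records the remaining uncertainty $\Delta(z)$ about the drift there. In window $i$, it ignores paths that have already met too much uncertainty. Precisely, let
$$E_i=\Big\{\int_0^{t_i}\Delta(z(s))^2\,ds\le\frac{\kappa\sigma^2}{2}\Big\},$$
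and for a probe $p=(\pi,q,t)$ with $t$ in window $i$, let
$$\|h\|_{p,f}^2=\mathbb E_f^{\pi,q}\big[\mathbf 1_{E_i}\|h(z(t))\|^2\big].$$
For a known model $f$, this quantity can be computed without measurements.

**Algorithm 1 (WIDE).** *Input:* accuracy $\alpha=2^{1-J}$, number of windows $M$, list size $\rho$, and parameters $n,\kappa,\beta$.

1. Set $\hat{\mathcal F}=\mathcal F$ and $\hat{\mathcal R}=\mathcal R$.
2. For each window $i=0,\dots,M-1$:
   - For each level $W=2,1,\frac12,\dots,2\alpha$, repeat the next two steps until they end with $|\mathcal S|<\rho$.
     - *Design.* Pick any $\hat f\in\hat{\mathcal F}$ and start an empty list $\mathcal S$. While $|\mathcal S|<\rho$, look for a probe $p$ in window $i$ and an $h\in\hat{\mathcal H}$ such that
     $$\|h\|_{p,\hat f}>W/4,\qquad\sum_{p'\in\mathcal S}\|h\|_{p',\hat f}^2\le(W/40)^2.\tag{2}$$
     Append $p$ to $\mathcal S$ if such a pair exists. Otherwise close the list.
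     - *Policy update.* Deploy the uniform mixture over $\mathcal S$ for $n|\mathcal S|$ rollouts, then apply (1).
   - Set $\Delta(z)=\max_{f,f'\in\hat{\mathcal F}}\|f(z)-f'(z)\|$ for all $z$ whose time lies in window $i$.
3. Pick any $\hat f\in\hat{\mathcal F}$ and $\hat b\in\hat{\mathcal R}$. Output a maximizer $(\hat\pi,\hat q)$ of $R(\pi,q,\hat f,\hat b)$.

The analysis uses two assumptions.

**Assumption 4.1.** The classes $\mathcal F$ and $\mathcal R$ are finite, $\|f\|\le1$, $0\le b\le1$, and $g$ is bounded. For every $\pi$ and $t$, the maps $x\mapsto f(t,x,\pi(t,x))$ and $x\mapsto b(t,x,\pi(t,x))$ are $L$-Lipschitz, where $L>0$. The map $x\mapsto g(t,x,\pi(t,x))$ is $L_g$-Lipschitz in Frobenius norm. We write $\lambda=L+L_g^2/2$.

**Assumption 4.2 (noise level $\sigma>0$).** For all $f,f'\in\mathcal F$ and all $z$, the vector $f(z)-f'(z)$ lies in the range of $g(z)$, and
$$\|g(z)^+(f(z)-f'(z))\|\le\|f(z)-f'(z)\|/\sigma ,$$
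where $g^+$ is the pseudoinverse.

Assumption 4.2 holds whenever $gg^\top\succeq\sigma^2I$. It also allows noiseless coordinates whose drift is known, such as clocks or the positions in a mechanical system.

**Theorem 4.3.** *Suppose Assumptions 4.1 and 4.2 hold. Let $J\ge1$ be an integer, $\alpha=2^{1-J}$ and $\delta\in(0,1)$. Let $d$ be a positive integer with $d\ge\dim(\mathcal F,\alpha/5)+\dim(\mathcal R,\alpha/5)$. Set*
$$\ell=10d(2J+5),\quad\kappa=\frac1{16\ln(200\ell/\alpha)},\quad\beta=4G^2\ln\frac{|\mathcal F|+|\mathcal R|}\delta,\quad n=\Big\lceil\frac{8\cdot10^4\beta}{\alpha^2}\Big\rceil,$$
*and use one of the following schedules:*

- *(A) $\rho=\min\{\ell+1,\lceil(\ell/(LT))^{2/3}\rceil\}$ and $M=\lceil T\max\{\lambda,1200L\sqrt\rho\}\rceil$.*
- *(B) $\rho=\ell+1$ and $M=\lceil8T/(\kappa\sigma^2)\rceil$.*

*Then with probability at least $1-\delta$, Algorithm 1 has these properties.*

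- *It takes at most $J\ell n=O(dJ^2\beta/\alpha^2)$ measurements.*
- *The suboptimality gap of $(\hat\pi,\hat q)$ is at most $2Te^{\lambda T}\alpha+4T^2\ell\alpha^2/(\kappa\sigma^2)$.*
- *The number of policy updates is $O\big(J(LT)^{2/3}\ell^{1/3}+J(1+\lambda T)\big)$ under (A), and at most $JM$ under (B).*

Consequently, a gap of $\epsilon$ is reached with
$$N=\tilde O\Big(\frac{T^2e^{2\lambda T}d\beta}{\epsilon^2}+\frac{T^2d^2\beta}{\sigma^2\epsilon}\Big)$$
measurements. The first term has the same dependence on $d$, $\beta$ and $\epsilon$ as the fully adaptive bound of Zhao et al. (2025a), which is also exponential in $T$. The noise level enters polynomially only in the second term. Under (A), it affects the number of updates only through logarithms and the scale at which $d$ is measured.

### 4.1 Proof Sketch

The full proof is in Appendix A.

1. **Finished windows cause only multiplicative error.** On $E_i$, Girsanov's theorem makes the path laws of $\hat f$ and $f^*$ up to time $t_i$ comparable within a factor of two, apart from a negligible event. This is where noise is needed. Additive errors would be amplified again in every window.

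2. **The current window causes a small additive error.** If the remaining uncertainty is $W$, a Lipschitz coupling shows that each $\|h\|_{p,\hat f}$ is off by $O(L\tau W)$. Over a list of $\rho$ probes, the error in $\ell_2$ is $O(L\tau\sqrt\rho\,W)$. A design made in the model is therefore valid in the true system when $\tau\lesssim1/(L\sqrt\rho)$.

3. **Each update makes one of two kinds of progress.** A list shorter than $\rho$ halves $W$. A full list adds $\rho$ elements to an eluder sequence.

4. **All windows share one eluder budget.** There are $\tilde O(T/\tau)$ short lists and $\tilde O(d/\rho)$ full lists in total. Balancing $LT\sqrt\rho$ against $d/\rho$ gives $(LT)^{2/3}d^{1/3}$. If instead $\tau\le\kappa\sigma^2/8$, step 1 also covers the current window, and the list size need not be limited.

## 5 Lower Bounds on the Number of Policy Updates

In this section the learner is given more information. Each rollout reveals the whole trajectory and the exact drift along it.

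**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $d,N,K\ge2$ be integers and let $\sigma\in[0,1]$. Consider two cases.*

- *(a) $\iota=\ln(Nd)$ and $K\le c\min\{(d/\iota)^{1/3},(\sigma\iota)^{-2}\}$.*
- *(b) $\alpha\in(0,1]$, $\iota=\ln(Nd/\alpha)$, $\sigma\le c\alpha\iota^{-3/2}$ and $K\le cd/\iota^3$.*

*In each case there is a problem satisfying Assumption 4.1, with $T=L=1$, $g=\sigma I$, a known reward and a single initial distribution, such that:*

- *$\ln|\mathcal F|=O(K\iota)$, and the state dimension is polynomial in $K\iota$.*
- *$\dim(\mathcal F,\alpha)\le d$. This holds for every $\alpha>0$ in case (a), and for the given $\alpha$ in case (b).*
- *For every algorithm with at most $N$ rollouts and fewer than $K$ updates, some $f^*\in\mathcal F$ makes the suboptimality gap exceed $1/2000$ with probability at least $3/4$.*

The proof is in Appendix B. The unknown drift encodes a word of $K$ symbols, and an action is a guess of that word. A rollout reveals the word only up to the first wrong symbol of the guess, so each update gains one symbol.

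Such a class would normally have exponential eluder dimension. To reduce it, each stage of the episode writes a message into the state. In the next stage, a candidate drift produces a penalty if the message differs from the one it would have written. With high probability the true drift produces no penalty, so the learner gains nothing from this device. In time $1/K$ a message can move the state by about $1/K$, which allows a Lipschitz penalty of the same size. This brings the eluder dimension down to about $K\cdot K^2$.

**Corollary 5.2.** *Fix $T=L=G=1$, $\epsilon\in(0,1/2000]$ and $C\ge1$. Let $g=\sigma I$ with $d^{-C}\le\sigma\le1$, and consider problems with $\dim(\mathcal F,\sigma/d)+\dim(\mathcal R,\sigma/d)\le d$. Among algorithms that reach gap $\epsilon$ with probability $1/2$ using $\mathrm{poly}(d,\ln(|\mathcal F||\mathcal R|))$ measurements, the least worst-case number of updates is $\tilde\Theta(\min\{d^{1/3},\sigma^{-2}\})$ as $d\to\infty$.*

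*Proof.* Apply Theorem 4.3 with $\alpha\in[5\sigma/d,10\sigma/d)$ and the better of the two schedules. The gap is $\tilde O(1/d)$, and the number of measurements is polynomial. For the lower bound, apply Theorem 5.1(a) with $N$ a large enough power of $d$. Since $\ln|\mathcal F|=O(d\ln d)$, the algorithm's polynomial budget is at most $N$ for large $d$. ∎

*Remark 5.3 (regularity in time).* Zhao et al. (2025a) treat time as a state coordinate, so their drifts are also Lipschitz in $t$. Our instances become $1$-Lipschitz in $t$ after rescaling. The rescaling multiplies the noise and the gap by $\Theta(1/K)$ in case (a), and by $\Theta(1/\log(4/\alpha))$ in case (b). See Appendix B.5.

*Remark 5.4 (choice of dimension).* If $d$ is the dimension of Zhao et al. (2025a), which involves only $f-f^*$, then $\Omega(d)$ updates are necessary at every noise level $\sigma\le1$. See Appendix B.5.

## 6 Conclusion and Limitations

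**Conclusion.** With at least inverse-polynomial noise, CTRL with general function approximation needs $\tilde\Theta(\min\{d^{1/3},\sigma^{-2}\})$ policy updates, and that many suffice for the usual leading measurement rate. Without noise, a nearly linear number is needed. In particular, a schedule with logarithmically many updates cannot work for all classes when the noise is polynomially small.

**Limitations.** The bounds are tight in $d$ and $\sigma$, but we do not claim tightness in $L$ or $T$. WIDE reduces deployments and model fits, but it still solves $\tilde O(d)$ design problems, which may be computationally hard. The upper bound is stated for finite classes and uses the drift measurement model of earlier work. The hard classes are nonlinear, and whether linear classes allow a smaller exponent remains open.

## Appendix A. Proof of Theorem 4.3

We begin with the confidence sets.

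**Lemma A.1.** *With probability at least $1-\delta$, after every batch we have $f^*\in\hat{\mathcal F}$, $b^*\in\hat{\mathcal R}$, and*
$$\sum_p\|h\|_{p,f^*}^2\le(\alpha/50)^2\qquad\text{for all }h\in\hat{\mathcal H},$$
*where the sum runs over the entries of all lists deployed so far.*

*Proof.* Fix $f\in\mathcal F$, and put $h=f-f^*$ and $\eta=1/(4G^2)$. Measurement $k$ adds $X_k=\|h(z_k)\|^2-2\langle h(z_k),\xi_k\rangle$ to $\mathcal L(f)-\mathcal L(f^*)$. Let $\mathbb E_k$ denote expectation given the earlier rollouts. The sub-Gaussian bound, together with $e^{-x}\le1-x/2$ on $[0,1]$, gives
$$\mathbb E_ke^{-\eta X_k}\le\mathbb E_ke^{-\eta\|h(z_k)\|^2/2}\le\exp\big(-\tfrac\eta4\,\mathbb E_k\|h(z_k)\|^2\big).$$
The same holds for rewards. By Ville's inequality and a union bound, with probability at least $1-\delta$,
$$\mathcal L(f)-\mathcal L(f^*)\ge\tfrac14\sum_k\mathbb E_k\|(f-f^*)(z_k)\|^2-\beta$$
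at all times and for all $f$, and likewise for all $b$.

So $f^*$ is never removed, and the sum on the right is at most $8\beta$ for each $f\in\hat{\mathcal F}$. The same is true of rewards. For $h\in\hat{\mathcal H}$, the corresponding sum is therefore at most $32\beta$. It is also at least $n\sum_p\|h\|_{p,f^*}^2$. Finally, $32\beta/n\le(\alpha/50)^2$. ∎

From now on we work on this event. All expectations below refer to a fresh rollout, with the data held fixed.

**Lemma A.2 (flow).** *Let $x$ and $x'$ be driven by the same policy, initial state and Brownian motion. Let $x$ have drift $f^*$, and let $x'$ have a bounded drift that equals $f\in\mathcal F$ on window $i$. Evaluate $E_i$ on $x$, and set $V(t)^2=\mathbb E[\mathbf 1_{E_i}\|x(t)-x'(t)\|^2]$. If $\|f-f^*\|_{p,f^*}\le W$ for all probes in window $i$, then on that window*
$$V(t)\le e^{\lambda(t-t_i)}V(t_i)+W\,\frac{e^{\lambda(t-t_i)}-1}\lambda .$$

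*Proof.* Apply Itô's formula to $\|x-x'\|^2$. Since $E_i$ is determined at time $t_i$, the stochastic integral times $\mathbf 1_{E_i}$ has mean zero. Split the drift difference as $[f(z')-f(z)]+[f(z)-f^*(z)]$. The Lipschitz bounds and Cauchy–Schwarz give
$$(V^2)'\le(2L+L_g^2)V^2+2WV .$$
Apply Grönwall's inequality to $\sqrt{V^2+\varepsilon}$ and let $\varepsilon\to0$. ∎

**Lemma A.3 (change of measure).** *Let $f$ and $f'$ be drifts that agree on each window with members of $\mathcal F$. Let $\Phi\in[0,4]$ be a function of the path on $[0,t]$ that vanishes unless $\int_0^t\|(f-f')(z(s))\|^2ds\le\kappa\sigma^2$. Then*
$$\big(\mathbb E_f^{\pi,q}\Phi\big)^{1/2}\le\sqrt2\,\big(\mathbb E_{f'}^{\pi,q}\Phi\big)^{1/2}+\frac\alpha{100\ell}.$$

*Proof.* Under drift $f$, let
$$Y=\int_0^t\big\langle g^+(f'-f)(z(s)),\,dw(s)\big\rangle .$$
The integrand is bounded by Assumption 4.2. Girsanov's theorem and uniqueness in law give $\mathbb E_{f'}\Phi=\mathbb E_f[\Phi e^{Y-\langle Y\rangle/2}]$.

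Where $\Phi>0$, we have $\langle Y\rangle\le\kappa\le1/4$. If also $Y>-1/2$, the density is at least $e^{-5/8}>1/2$. The exponential martingale inequality gives $\mathbb P(Y\le-1/2,\ \langle Y\rangle\le\kappa)\le e^{-1/(8\kappa)}$. Hence
$$\mathbb E_f\Phi\le2\,\mathbb E_{f'}\Phi+4e^{-1/(8\kappa)}.$$
Take square roots and use $2e^{-1/(16\kappa)}=\alpha/(100\ell)$. ∎

The next lemma transfers a design from the model to the true system.

**Lemma A.4.** *During window $i$, let $\hat f\in\hat{\mathcal F}$ and $W\ge2\alpha$. Suppose that $\|\hat f-f^*\|_{p,f^*}\le W$ for all probes in the window. Then for every such probe and every $h\in\mathcal H$,*
$$\|h\|_{p,\hat f}\le\sqrt2\,\|h\|_{p,f^*}+\frac W{100\sqrt\rho},\qquad\|h\|_{p,f^*}\le\sqrt2\,\|h\|_{p,\hat f}+\frac W{100\sqrt\rho}.$$

*Proof.* The confidence sets are nested, so $\|\hat f-f^*\|\le\Delta$ on all earlier windows. Take $\Phi=\mathbf 1_{E_i}\|h(z(t))\|^2$. Since $\sqrt\rho\le\ell$, the additive term in Lemma A.3 is at most $W/(200\sqrt\rho)$.

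*Schedule (B).* On $E_i$,
$$\int_0^t\|\hat f-f^*\|^2ds\le\kappa\sigma^2/2+4\tau\le\kappa\sigma^2 .$$
Apply Lemma A.3 in both directions.

*Schedule (A).* Let $\bar f$ equal $f^*$ before time $t_i$ and $\hat f$ from then on. On $E_i$ we have $\int_0^t\|\hat f-\bar f\|^2ds\le\kappa\sigma^2/2$. So Lemma A.3 compares $\|h\|_{p,\hat f}$ and $\|h\|_{p,\bar f}$ in both directions.

Now couple the processes with drifts $f^*$ and $\bar f$. They coincide up to $t_i$, so they share the event $E_i$. Since $\lambda\tau\le1$, Lemma A.2 gives $V(t)\le2\tau W$. The function $h$ is $2L$-Lipschitz along the policy, and so
$$\big|\|h\|_{p,\bar f}-\|h\|_{p,f^*}\big|\le4L\tau W .$$
Combine the two comparisons, using $4\sqrt2L\tau\le1/(200\sqrt\rho)$. ∎

**Lemma A.5 (a short list halves the uncertainty).** *Throughout level $W$ of window $i$, we have $\|h\|_{p,f^*}\le W$ for all $h\in\hat{\mathcal H}$ and all probes in the window. At the end of the window, the same holds with $\alpha$ in place of $W$.*

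*Proof.* The claim is trivial for $W=2$, and it persists as $\hat{\mathcal H}$ shrinks. Assume it at level $W$, so that Lemma A.4 applies at this level.

Consider the last list $\mathcal S$ of the level, for which $|\mathcal S|<\rho$. Let $h$ belong to $\hat{\mathcal H}$ after this batch. Lemmas A.1 and A.4 and the triangle inequality in $\ell_2$ give
$$\Big(\sum_{p'\in\mathcal S}\|h\|_{p',\hat f}^2\Big)^{1/2}\le\frac{\sqrt2\,W}{100}+\frac W{100}<\frac W{40}.$$
The function $h$ was available during the design step, and the list was closed early. Hence $\|h\|_{p,\hat f}\le W/4$ for every probe in the window. By Lemma A.4, $\|h\|_{p,f^*}\le\sqrt2W/4+W/100\le W/2$. ∎

**Lemma A.6 (shared budget).** *For each level $W$, at most $\ell$ probes are selected at that level over all windows together.*

*Proof.* List these probes in order as $p_1,p_2,\dots$, with witnesses $h_1,h_2,\dots$ from (2). By Lemma A.4,
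$$\|h_l\|_{p_l,f^*}^2\ge\tfrac12\Big(\frac W4-\frac W{100}\Big)^2>\frac{W^2}{50}.$$
For the predecessors of $p_l$ in the same list, use (2) and Lemma A.4. For those in earlier lists, use Lemma A.1. This gives
$$\sum_{j<l}\|h_l\|_{p_j,f^*}^2\le\Big(\frac{\sqrt2\,W}{40}+\frac W{100}\Big)^2+\Big(\frac W{100}\Big)^2\le\frac{W^2}{50}.$$

Each $\|h\|_{p_j,f^*}^2$ is the integral of $\|h\|^2$ against a sub-probability measure on $\mathcal Z$. Apply Lemma C.1 with $v=W^2/50$. This is allowed because $v/2\ge(\alpha/5)^2$. Since $8/v\le25\cdot4^J$, the sequence has length at most $10d(2J+5)=\ell$. ∎

**Proof of Theorem 4.3.**

*Measurements and updates.* By Lemma A.6, at most $J\ell$ probes are selected, so there are at most $J\ell n$ measurements. Each pair of a window and a level has exactly one short list. Each level has at most $\lfloor\ell/\rho\rfloor$ full lists over all windows. The number of updates is therefore at most $J(M+\lfloor\ell/\rho\rfloor)$.

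Under (B) this equals $JM$. Under (A), the claimed bound follows from
$$\ell/\rho\le1+(LT)^{2/3}\ell^{1/3},\qquad M\le1+\lambda T+1200\big(LT+(LT)^{2/3}\ell^{1/3}\big).$$

*Probability of the ignored paths.* Fix $(\pi,q)$. By Lemmas A.5 and C.2, for $t$ in window $i$,
$$\mathbb E_{f^*}^{\pi,q}\big[\mathbf 1_{E_i}\Delta(z(t))^2\big]\le\alpha^2(1+8dJ\ln2)\le\ell\alpha^2 .$$
Let $X=\sum_{i<M}\mathbf 1_{E_i}\int_{t_i}^{t_{i+1}}\Delta(z(t))^2dt$, so that $\mathbb EX\le T\ell\alpha^2$. The events $E_i$ decrease. If $E_j$ is the first to fail, then $X=\int_0^{t_j}\Delta^2dt>\kappa\sigma^2/2$. By Markov's inequality,
$$\mathbb P_{f^*}^{\pi,q}(E_M^c)\le\frac{2T\ell\alpha^2}{\kappa\sigma^2}.$$

*Suboptimality gap.* Couple the true process $z$ with the process $\hat z$ driven by the final model $\hat f$. Apply Lemma A.2 with $W=\alpha$ on each window in turn. Replacing $E_i$ by $E_{i+1}$ can only decrease $V$, so $V(t)\le\alpha(e^{\lambda t}-1)/\lambda$ for all $t$. Since $L\le\lambda$,
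$$\big|\mathbb E\hat b(\hat z(t))-\mathbb Eb^*(z(t))\big|\le LV(t)+\alpha+\mathbb P(E_M^c)\le\alpha e^{\lambda T}+\frac{2T\ell\alpha^2}{\kappa\sigma^2}.$$
Integrating over $t$ bounds $|R(\pi,q,\hat f,\hat b)-R(\pi,q,f^*,b^*)|$ uniformly in $(\pi,q)$. The gap of $(\hat\pi,\hat q)$ is at most twice that bound. ∎

## Appendix B. Proof of Theorem 5.1

### B.1 Construction

**Words and actions.** Let $B=8KN$, $\Theta=\{1,\dots,B\}^K$ and $m=\lceil\log_2(KB)\rceil$. Choose unit vectors $c_\theta\in\mathbb R^{O(K\ln B)}$, one for each $\theta\in\Theta$, with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

The actions are the words $a\in\Theta$, embedded as the vectors $2c_a$. Let $\Pi$ be the set of all continuous policies. Since the action set is finite, these are the constant policies.

**Stages.** Let $P\ge2$ be a power of two. Divide $[0,1]$ into $P+1$ stages of length $\frac1{2P}$, followed by stages of lengths $\frac1{2P},\frac2{2P},\frac4{2P},\dots,\frac14$. There are $S=P+1+\log_2P$ stages. Their lengths satisfy $\tau_k\ge\frac1{2P}$ and $\tau_{k+1}\le2\tau_k$. Let $\chi_k$ be the symmetric tent function of height one on stage $k$.

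Each stage has a depth $D_k$ and a height $H_k$. We take $P$ to be the smallest power of two that meets the requirement in the table.

| Case | Requirement on $P$ | $D_k$ | $H_k$ |
|---|---|---|---|
| (a) | $P\ge K$ | $\min\{k,K\}$ | $m^{-1/2}$ |
| (b) | $P\ge\log_2(4/\alpha)$ | $K$ | $m^{-1/2}\min\{1,2^{k-2}\alpha\}$ |

In both cases $H_{k+1}\le2H_k$, $H_S=m^{-1/2}$ and $D_S=K$.

**Messages.** Let $j(\theta,a)$ be the first position at which $\theta$ and $a$ differ, or $K$ if they are equal. The message $\mu_k(\theta,a)$ is the prefix of $\theta$ of length $\min\{j(\theta,a),D_k\}$. Given $a$, a message is determined by its length and its last symbol. Encode this pair injectively as a sign vector $s_k(\theta,a)\in\{\pm1\}^m$.

For a prefix $\gamma$, let $[\gamma]$ be the set of words that extend it. The definition gives
$$\mu_k(\theta',a)=\mu_k(\theta,a)\iff\theta'\in[\mu_k(\theta,a)],\qquad\quad a=\theta\iff\mu_S(\theta,a)=a.\tag{3}$$

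**State.** Set
$$\Lambda=\ln(8NSm),\qquad n_k=\Big\lceil\frac{15000\Lambda}{\tau_k^2}\Big\rceil,\qquad\omega_k=\frac{\sqrt{n_k}}{H_k},\qquad\eta_k=\frac{\tau_kH_k}{800}.$$
The state consists of a register $x^k\in\mathbb R^{m\times n_k}$ for each stage, a scratch block, and a payoff coordinate $x^{\rm pay}$. Initially the phases $\omega_kx^k_{il}$ are independent and uniform on $[0,2\pi]$, and all other coordinates are zero.

A message is stored in the distribution of the phases, so that noise received before its stage does not disturb it. It is read through
$$Y_i^k(x)=\frac1{n_k}\sum_{l=1}^{n_k}\cos(\omega_kx^k_{il}),\qquad i=1,\dots,m .$$
Each $Y_i^k$ is $(1/H_k)$-Lipschitz. In stage $1$, put $\mathrm{pen}_\theta=0$. In stage $k\ge2$, put
$$\mathrm{pen}_\theta(z)=\min\Big\{1,\ \max_{i\le m}\Big(1-\frac{100}{\tau_{k-1}}\,s_{k-1,i}(\theta,a)\,Y_i^{k-1}(x)\Big)_+\Big\}.$$

**Drift and reward.** In stage $k$, the drift $f_\theta(z)$ is $\chi_k(t)$ times the vector with the following components, all others being zero:

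- $-s_{k,i}(\theta,a)\sin(\omega_kx^k_{il})/(2\omega_k)$ in entry $(i,l)$ of register $k$;
- $\eta_k\big(s_k(\theta,a),\ \mathrm{pen}_\theta(z)\,c_\theta\big)$ in the scratch block;
- $\frac14\mathbf 1\{k=S,\ a=\theta\}$ in the payoff coordinate.

Let $\mathcal F=\{f_\theta:\theta\in\Theta\}$ and $b^*=(1+\sin x^{\rm pay})/2$.

The three components have norms at most $\frac12$, $\frac14$ and $\frac14$ times $\sqrt mH_k$. Hence
$$\|f_\theta(z)\|\le\chi_k(t)\sqrt m\,H_k\le1.\tag{4}$$
The first component is $\frac12$-Lipschitz in $x$. So is the second, because $\eta_k\le\tau_{k-1}H_{k-1}/200$. Thus Assumption 4.1 holds with $L=1$. Distinct actions are at distance at least $2$, so $f_\theta$ is also $1$-Lipschitz in the action.

The payoff coordinate equals $\sigma w^{\rm pay}(t)+\Gamma(t)\mathbf 1\{a=\theta\}$, where $\Gamma(t)=\frac14\int_0^t\chi_S$. We have $0\le\Gamma\le\frac1{32}$, and $\Gamma\ge\frac1{64}$ on $[\frac78,1]$. So every action $a\ne\theta$ has gap
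$$\frac12\int_0^1e^{-\sigma^2t/2}\sin\Gamma(t)\,dt\ge\frac{e^{-1/2}}{16}\sin\frac1{64}>\frac1{2000}.\tag{5}$$

### B.2 The eluder dimension

**Lemma B.1.** *We have $\dim(\mathcal F,\alpha)=O(KmP^2)$. This holds for every $\alpha>0$ in case (a), and for the given $\alpha$ in case (b).*

*Proof.* In case (b), inequality (4) gives $\|f_\theta-f_{\theta'}\|\le\alpha$ in stage $1$. Points of that stage cannot occur in a $v$-eluder sequence with $v\ge\alpha^2$, so in case (b) we discard them.

*Structure at one point.* Fix $z=(t,x,a)$ in stage $k$, and let $C(z)=\{\theta:\mathrm{pen}_\theta(z)<1\}$. For $k\ge2$, a word $\theta$ lies in $C(z)$ exactly when $s_{k-1,i}(\theta,a)Y_i^{k-1}(x)>0$ for all $i$. By (3), $C(z)$ is either empty or of the form $[\gamma]$. For $k=1$ this holds with $\gamma$ the empty prefix. The penalty takes a single value $\bar p(z)\in[0,1]$ on $C(z)$, and we set $\bar p(z)=0$ if $C(z)$ is empty. Define
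$$Z(z)=\{(\theta,\theta')\in C(z)^2:\mu_k(\theta,a)=\mu_k(\theta',a)\}.$$

The depth grows by at most one per stage. So on $C(z)=[\gamma]$, the message $\mu_k$ is either always $\gamma$ or always the prefix that is one symbol longer. Hence $Z(z)$ belongs to the family of sets
$$\emptyset,\qquad[\gamma]^2,\qquad\bigcup_{e=1}^B[\gamma e]^2\qquad(\gamma\text{ a prefix}).$$
Any two members of this family are nested or disjoint, so it is closed under intersection. A strictly decreasing chain in it has at most $2K+2$ members.

Put $\zeta(z)=\chi_k(t)^2\eta_k^2$ and $A=4m(1600P)^2$. For $\theta\ne\theta'$, let $\psi=\|f_\theta(z)-f_{\theta'}(z)\|^2$. We claim that
$$\begin{aligned}\zeta\bar p^2\le\psi\le4\zeta\bar p^2&\qquad\text{if }(\theta,\theta')\in Z(z),\\ \tfrac34\zeta\le\psi\le A\zeta&\qquad\text{otherwise.}\end{aligned}\tag{6}$$
In the first case, the drifts differ only by $\chi_k\eta_k\bar p\,(c_\theta-c_{\theta'})$, and $1\le\|c_\theta-c_{\theta'}\|^2\le4$. In the second case, the upper bound follows from (4). For the lower bound, either the sign vectors differ, which contributes at least $4\zeta$, or one of the penalties equals $1$. In the latter event we use $\|c_\theta-pc_{\theta'}\|^2\ge1-p+p^2\ge\frac34$ for $p\in[0,1]$.

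*Counting.* Take a $v$-eluder sequence $(z_l)$ with witness pairs $(\theta_l,\theta_l')$. Call index $l$ *inner* if its pair lies in $Z(z_l)$, and *outer* otherwise.

An inner index has $\zeta(z_l)\bar p(z_l)^2>v/4$. By (6), it contributes more than $3v/16$ to the sum of every later witness. So there are at most six inner indices.

An outer index has $\zeta(z_l)>v/A$. Say that outer indices $j<l$ *conflict* if $(\theta_l,\theta_l')\notin Z(z_j)$. Each conflict contributes more than $3v/(4A)$ to the sum of witness $l$. So $l$ conflicts with fewer than $4A/3$ earlier indices. Greedy coloring splits the outer indices into $2A$ classes with no conflicts inside a class.

Within a class, the pair of index $l$ lies in every earlier $Z(z_j)$ but not in $Z(z_l)$. The running intersections of these sets therefore decrease strictly, and the class has at most $2K+2$ indices. The sequence has length at most $6+2A(2K+2)$. ∎

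### B.3 The true penalty vanishes

**Lemma B.2.** *Suppose $\sigma^2\omega_k^2\tau_k\le1/2$ for all $k$. Under drift $f_\theta$ and any action, with probability at least $1-1/(8N)$, we have $\mathrm{pen}_\theta(z(t))=0$ for all $t$.*

*Proof.* The register entries evolve independently of each other and of the scratch block. Fix $k<S$ and a row $i$. Write $s=s_{k,i}(\theta,a)$ and $\nu=\sigma^2\omega_k^2/2$, so that $\nu\tau_k\le1/4$.

Each phase $\varphi=\omega_kx^k_{il}$ is uniform modulo $2\pi$ at the start of stage $k$. During that stage,
$$d\varphi=-\tfrac12s\chi_k\sin\varphi\,dt+\sqrt{2\nu}\,dw .$$
By Itô's formula, $M_1=\mathbb E\cos\varphi$ and $M_2=\mathbb E\cos2\varphi$ start at zero and satisfy
$$M_1'=\tfrac14s\chi_k(1-M_2)-\nu M_1,\qquad M_2'=s\chi_k\,\mathbb E[\sin2\varphi\sin\varphi]-4\nu M_2 .$$
The second equation gives $|M_2|\le\tau_k\le1/2$. Since $\int\chi_k=\tau_k/2$, at the end $t'$ of the stage the first equation gives
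$$sM_1(t')\ge e^{-1/4}\,\tau_k/16\ge\tau_k/21 .$$

In stage $k+1$ this register has no drift, so $U(t)=se^{\nu(t-t')}Y_i^k(x(t))$ is a martingale there. Its mean is at least $\tau_k/21$. It is an average of $n_k$ independent terms, each bounded in absolute value by $e^{\nu\tau_{k+1}}\le2$. Doob's maximal inequality and Hoeffding's lemma give
$$\mathbb P\Big(\inf_tU(t)\le\frac{\tau_k}{42}\Big)\le\exp\Big(-\frac{n_k\tau_k^2}{8\cdot42^2}\Big)\le e^{-\Lambda}.$$
Outside this event, $sY_i^k\ge\tau_k/84>\tau_k/100$ throughout stage $k+1$. A union bound over the fewer than $Sm$ pairs $(k,i)$ completes the proof. ∎

### B.4 One symbol per update

**Lemma B.3.** *Under the condition of Lemma B.2, let $\theta$ be uniform on $\Theta$. An algorithm with at most $N$ rollouts and fewer than $K$ updates outputs $\theta$ with probability at most $1/4$.*

*Proof.* We couple three runs of the algorithm. They share the same internal randomness, initial states and Brownian motions. We cut every list to its first $N$ entries.

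- The *true run* uses $f_\theta$.
- The *ideal run* uses $f_\theta$ with the penalty replaced by zero.
- The *censored run* is the ideal run, except that after update $i$ it uses the word $\theta^{(i)}=(\theta_1,\dots,\theta_i,1,\dots,1)$ in place of $\theta$.

By Lemma B.2 and a union bound over rollouts, the true and ideal runs coincide with probability at least $7/8$.

In the censored run, the list chosen at update $i$ is independent of $\theta_i$, and the output is independent of $\theta_K$. Consider the event that, for some $i$, list $i$ contains an action with $a_i=\theta_i$, or that the output has last symbol $\theta_K$. Its probability is at most $KN/B=1/8$.

Outside this event, every action in list $i$ differs from $\theta$ at or before position $i$. All its messages are then the same under $\theta$ and $\theta^{(i)}$. By (3), the ideal drift depends on the word only through the messages. By induction on $i$, the censored and ideal runs coincide, and their output is not $\theta$. ∎

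**Proof of Theorem 5.1.** In both cases $m=O(\iota)$ and $\Lambda=O(\iota)$. Also $\omega_k^2\tau_k=O(\Lambda P/H_1^2)$.

In case (a), $P<2K$. The eluder dimension is $O(K^3\iota)$, and $\sigma^2\omega_k^2\tau_k=O(\sigma^2K\iota^2)$.

In case (b), $P=O(\iota)$. The eluder dimension is $O(K\iota^3)$, and $\sigma^2\omega_k^2\tau_k=O(\sigma^2\iota^3/\alpha^2)$.

For small enough $c$, the dimension is at most $d$ and the condition of Lemma B.2 holds. Lemma B.3 and (5) then give the failure probability for some fixed $\theta$. Finally, $\ln|\mathcal F|=K\ln B=O(K\iota)$, and the state dimension is $O(m\Lambda P^3+K\iota)$. ∎

### B.5 Proofs of Remarks 5.3 and 5.4

*Remark 5.3.* The drift $f_\theta$ is $4P$-Lipschitz in $t$. Let $\varrho=1/(4P)$, and use the state $\varrho x$. Its drift is $\varrho f_\theta(t,\cdot/\varrho,a)$ and its noise level is $\varrho\sigma$. Use the reward $\varrho b^*(\cdot/\varrho)$. The new drift is $1$-Lipschitz in each of $t$, $x$ and $a$, and its eluder dimension is no larger. The observations carry the same information as before, and all gaps are multiplied by $\varrho$.

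*Remark 5.4.* Keep the actions, the payoff coordinate and the reward. Replace the rest of the state by one block with drift $\frac12c'_{\mu_S(\theta,a)}$. Here the $c'_\gamma$ are unit vectors indexed by prefixes, with pairwise inner products at most $1/2$. The drift depends on $\theta$ only through $\mu_S(\theta,a)$. So the censoring argument of Lemma B.3 shows that $K$ updates are needed for every $\sigma\le1$.

Fix the true word $\theta^*$. Under action $a$, the time average of $\|f_\theta-f_{\theta^*}\|^2$ is zero if $\theta\in[\mu_S(\theta^*,a)]$, and lies in $[1/4,2]$ otherwise. The message $\mu_S(\theta^*,a)$ takes only $K$ values. Each value can occur at most eight times in an eluder sequence for these differences. The dimension is therefore at most $8K$.

## Appendix C. Technical Lemmas

An eluder sequence with witnesses in $\mathcal H$ splits into one for $\mathcal F$ and one for $\mathcal R$. Thus, in the setting of Theorem 4.3, it has length at most $d$ whenever its threshold is at least $(\alpha/5)^2$. Recall also that $\|h\|^2\le4$ for all $h\in\mathcal H$.

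**Lemma C.1.** *Let $0<v<4$. Suppose that every eluder sequence with witnesses in $\mathcal H$ and threshold at least $v/2$ has length at most $d$. Let $\nu_1,\dots,\nu_k$ be sub-probability measures and let $h_1,\dots,h_k\in\mathcal H$ satisfy, for all $l$,*
$$\int\|h_l\|^2d\nu_l>v,\qquad\sum_{j<l}\int\|h_l\|^2d\nu_j\le v .$$
*Then $k\le10d\lceil\log_2(8/v)\rceil$.*

*Proof.* Put $\psi_l=\|h_l\|^2$. Consider the thresholds $v_i=2^{i-1}v$ with $i\ge0$ and $v_i<4$. There are $\lceil\log_2(8/v)\rceil$ of them. Let $y_{li}=\frac{v_i}{2v}\nu_l(\psi_l>v_i)$. Since
$$v<\int\psi_l\,d\nu_l\le\frac v2+\sum_iv_i\,\nu_l(\psi_l>v_i),$$
we have $\sum_iy_{li}>1/4$ for each $l$.

Fix $i$. Draw independent Poisson point processes with intensities $\frac{v_i}{2v}\nu_l$, for $l=1,\dots,k$. Call $l$ *good* if two conditions hold:

- Process $l$ has a point with $\psi_l>v_i$. This has probability $1-e^{-y_{li}}$.
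- The sum of $\psi_l$ over all points of the earlier processes is at most $v_i$. This has probability at least $1/2$, by Markov's inequality.

The two conditions are independent. Taking one such point from each good index gives a $v_i$-eluder sequence. Hence $\sum_l(1-e^{-y_{li}})\le2d$.

Now sum over $i$. By subadditivity, $\sum_i(1-e^{-y_{li}})\ge1-e^{-1/4}>1/5$ for each $l$, which gives the claim. ∎

**Lemma C.2.** *In the setting of Theorem 4.3, let $\nu$ be a sub-probability measure. Let $\mathcal H'\subseteq\mathcal H$ satisfy $\int\|h\|^2d\nu\le\alpha^2$ for all $h\in\mathcal H'$. Then*
$$\int\max_{h\in\mathcal H'}\|h\|^2\,d\nu\le\alpha^2\big(1+4d\ln(4/\alpha^2)\big).$$

*Proof.* Make $\nu$ a probability measure by adding a point at which all functions vanish. Fix $v\ge\alpha^2$, and let $Q=\{z:\max_{h\in\mathcal H'}\|h(z)\|^2>v\}$. For $z\in Q$, let $h_z$ be the first maximizer in a fixed order.

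Draw $k=\lfloor v/(2\alpha^2)\rfloor+1$ independent points from $\nu$. Given $z_l\in Q$, Markov's inequality shows that $\sum_{j<l}\|h_{z_l}(z_j)\|^2\le v$ with probability at least $1/2$. The indices for which both conditions hold form a $v$-eluder sequence. Hence $k\,\nu(Q)/2\le d$, and so $\nu(Q)\le4d\alpha^2/v$. Integrate this bound over $v\in[\alpha^2,4]$ and add $\alpha^2$. ∎
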